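\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mv}[1]{\boldsymbol{#1}}
\newcommand{\va}{\mv{a}}
\newcommand{\vd}{\mv{d}}
\newcommand{\ve}{\mv{e}}
\newcommand{\vs}{\mv{s}}
\newcommand{\vu}{\mv{u}}
\newcommand{\vv}{\mv{v}}
\newcommand{\vx}{\mv{x}}
\newcommand{\vy}{\mv{y}}
\newcommand{\vz}{\mv{z}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{What a Learned Lattice Can Learn:\\ Distortion Limits of Adaptive Lattice Codes}
\author{Claude}
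\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive lattice codes let each client in federated learning fit a generator matrix to its own model updates. Their existing analysis excludes overloading and does not determine how much the fitted matrix can gain. We derive converse bounds that hold for all generator matrices, in every dimension $L$, and compare them with explicit codes. With subtractive dithering, learning the shape of the lattice is asymptotically useless for the mean squared error. Every overloaded code of rate $R$ is dominated, at every input, by a rescaling of one fixed lattice at rate at most $\log_2(2^R+10)$. Without dithering the distortion can be arbitrarily smaller, but the gain comes from selecting a subspace. For Gaussian sources with arbitrary covariance, we determine the optimal distortion at every rate up to a universal constant, and a cubic lattice on the principal components attains it. The same holds for all centered log-concave sources if the rate may also change by a constant factor. For a task described by an arbitrary norm, some generator matrix is always within a factor $O(\sqrt{\log L})$ of an ideal quantizer, and for some norms every generator matrix loses $\Omega(\sqrt{\log L/\log\log L})$.
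\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), clients train a common model by repeatedly sending updates to a server~\cite{mcmahan}. The updates are long vectors, so they are usually quantized. Dithered lattice quantizers suit this purpose, since without overloading their error has zero mean and is independent of the input~\cite{zf96,uveqfed}.

A lattice is specified by its generator matrix. Classical designs choose this matrix once, by minimizing the normalized second moment~\cite{agrell}. Lang, Simhi and Shlezinger~\cite{olala}, following~\cite{icassp}, proposed to learn it separately for each client and round. Their scheme, OLALa, keeps the lattice points inside a ball, permits some overloading, and trains the matrix on either the mean squared error (MSE) or a task loss. They ask whether such adaptation is beneficial. Their Theorem~III.3 shows that without overloading the best scale depends on the dynamic range, while the best shape can be shared. The case for learning the shape therefore rests on the overloaded regime, for which they note that no tractable characterization is available, and on the task loss.

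Earlier results do not settle the matter. Analyses of overloading treat scalar quantizers~\cite{hui} or lattice codes for memoryless sources~\cite{jeong,eyuboglu}, mostly at high rate. The universality of dithered quantization~\cite{zf92} concerns entropy-coded lattices without truncation. Task losses have been analyzed for weighted squared error~\cite{op}, and mismatched encoders for memoryless sources~\cite{lapidoth}. A converse for learned lattices must also cover very skewed matrices and nearly degenerate sources, for which the usual volume approximations fail.

In this work we prove such converses in three settings. For the dithered code of~\cite{olala}, we bound the overloaded MSE from both sides, at every input and for every lattice. It follows that a single lattice serves all clients, at a rate penalty that vanishes exponentially in $R$.

We then remove the dither and determine the distortion--rate function of learned lattices for Gaussian sources, up to a factor independent of the dimension, rate and covariance. The main tool is a dimension-free counting inequality: a lattice that approximates a Gaussian vector better than any $(k-1)$-dimensional subspace does, by a fixed factor, has $k$-dimensional growth at all larger scales. Finally, for tasks described by norms, we find the worst-case loss of the best generator matrix up to a factor $\sqrt{\log\log L}$. In all three settings, the matching code is built from second moments and a dynamic range.

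Section~\ref{sec:model} gives the model. Section~\ref{sec:main} states and discusses the results, Section~\ref{sec:examples} evaluates them in examples, and Section~\ref{sec:conclusions} concludes. Proofs are in the Appendix.

Vectors and matrices are written in boldface, $\|\cdot\|$ is the Euclidean or operator norm, and $t_+=\max(t,0)$. Rates are in bits and $\log$ is natural. The letters $c,C$ denote positive universal constants that may change between occurrences.

\section{System Model and Preliminaries}\label{sec:model}
We first isolate the quantization step of FL, and then collect the facts about lattices that we need.

\subsection{Federated Learning}
A client splits its update into sub-vectors of length $L$ and quantizes each of them. We consider one such sub-vector $\vx\in\R^L$. When $\vx$ is random we assume $\E\|\vx\|^2<\infty$, and its law may depend on the client and the round. Our converses allow the code to be optimized with full knowledge of this law and charge nothing for describing it. They therefore apply to every learning algorithm.

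\subsection{Lattice Coding}
Let $\cL=\mv{G}\Z^L$ with $\mv{G}$ invertible. Let $Q_{\cL}$ map a vector to a nearest point of $\cL$, and let the dither $\vd$ be uniform on the Voronoi cell $\cP_0$, independently of $\vx$. We write
\[
\sigma^2=\E\|\vd\|^2,\qquad \rho=\max_{\vy}\dist(\vy,\cL),
\]
and let $r$ be the radius of the ball of volume $\Vol(\cP_0)$.

\begin{definition}[Truncated lattice code]
The code with radius $\gamma\ge0$ is $\cL_\gamma=\{\vz\in\cL:\|\vz\|\le\gamma\}$, and its rate is $R=\frac1L\log_2|\cL_\gamma|$. Under subtractive dithered quantization (SDQ), its MSE at the input $\vx$ is
\[
D_{\cL,\gamma}(\vx)=\E_{\vd}\,\dist^2(\vx+\vd,\cL_\gamma).
\]
For a random input, $D_{\rm SDQ}(R)$ and $D_{\rm Q}(R)$ are the infima of $\E D_{\cL,\gamma}(\vx)$ and of $\E\dist^2(\vx,\cL_\gamma)$, respectively, over all codes of rate at most $R$.
\end{definition}

For every fixed $\vy$, the error $Q_{\cL}(\vy+\vd)-\vy-\vd$ is uniform on $\cP_0$~\cite{zf96}. Averaging the inequality $\dist(\vy,\cL)\le\dist(\vy+\vd,\cL)+\|\vd\|$ thus gives, as in~\cite{gmr},
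\begin{equation}\label{eq:cover}
\rho\le2\E\|\vd\|\le2\sigma .
\end{equation}
The cells of the codewords cover the ball of radius $\gamma-\rho$ and lie in the ball of radius $\gamma+\rho$. Hence
\begin{equation}\label{eq:count}
(\gamma-\rho)/r\le2^R\le(\gamma+\rho)/r .
\end{equation}

Let $g_L$ be the minimum of $\sigma^2/r^2$ over all lattices, and fix a minimizer, which we call the \emph{reference lattice}. For $L=2$ it is hexagonal. Comparison with a ball and with $\Z^L$ gives $L/(L+2)\le g_L\le\pi e/6$. The dither of the reference lattice has covariance $(\sigma^2/L)\mv{I}$, and $g_L\to1$ as $L\to\infty$~\cite{zf96}.

The trade-off between granular and overload errors will be expressed through
\begin{equation}\label{eq:Phi}
\Phi(a)=\inf_{\gamma\ge0}\left\{a^2\gamma^2+\E(\|\vx\|-\gamma)_+^2\right\}.
\end{equation}
This is a scalar convex problem that involves only the law of $\|\vx\|$. For $t\ge1$ we have $\Phi(a)\le\Phi(ta)\le t^2\Phi(a)$.

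\section{The Value of Lattice Learning}\label{sec:main}
We treat the MSE with dithering in Subsection~\ref{ssec:dither}, the MSE without dithering in Subsection~\ref{ssec:plain}, and task losses in Subsection~\ref{ssec:task}. A discussion follows in Subsection~\ref{ssec:discussion}.

\subsection{Dithered Codes with Overloading}\label{ssec:dither}
Once the quantizer is overloaded, its error depends on the input and on the arrangement of the outermost codewords. The next theorem shows that the arrangement matters little.

\begin{theorem}[Overloaded distortion]\label{thm:overload}
For every lattice $\cL$, every $\gamma\ge0$ and every $\vx\in\R^L$,
\[
D_{\cL,\gamma+2\rho}(\vx)\le\sigma^2+(\|\vx\|-\gamma)_+^2\le D_{\cL,\gamma}(\vx).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:overload}.
\end{IEEEproof}

The granular and overload terms add in the lower bound, even for a lattice designed for this particular $\vx$. This allows any learned code to be compared with the reference lattice input by input.

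\begin{theorem}[One lattice suffices]\label{thm:fixed}
Let $\cL_\gamma$ be any code, with rate $R$. Let $\cL^\star$ be the reference lattice, scaled to have the same $\sigma$ as $\cL$.

(a) There is a radius $\gamma^\star$ such that $D_{\cL^\star,\gamma^\star}(\vx)\le D_{\cL,\gamma}(\vx)$ for all $\vx$, and the rate $R^\star$ of $\cL^\star_{\gamma^\star}$ satisfies
\[
2^{R^\star}\le2^R+10 .
\]

(b) There is also a radius for which $D_{\cL^\star,\gamma^\star}(\vx)\le(1+\epsilon_L)D_{\cL,\gamma}(\vx)$ for all $\vx$, and
\[
4^{R^\star}\le(1+\epsilon_L)(4^R+9).
\]
Here $\epsilon_L$ depends only on $L$ and tends to zero.

(c) For every source and every $R>3$,
\begin{equation}\label{eq:sdq}
\Phi\left(\frac{\sqrt{g_L}}{2^R+3}\right)\le D_{\rm SDQ}(R)\le\Phi\left(\frac{\sqrt{g_L}}{2^R-8}\right).
\end{equation}
The upper bound uses only the reference lattice, and the lower bound holds for all $R\ge0$.
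\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}.
\end{IEEEproof}

Thus $D_{\rm SDQ}(R)=(1+O(2^{-R}))\,\Phi(\sqrt{g_L}\,2^{-R})$, uniformly over all dimensions and sources. The radius in~\eqref{eq:Phi} prescribes how much overloading to allow. In high dimension, part (b) limits the benefit of learning to about $0.1$ bit per sample already at $R=3$.

Parts (a) and (b) are pointwise. They therefore cover a matrix fitted to the very update being sent, provided the dither is drawn afterwards. In (a), an input that does not overload the learned code does not overload its replacement, and $\sigma$ is unchanged. The convergence bound of~\cite[Thm.~III.2]{olala} is then the same for both codes.

\subsection{Codes without Dithering}\label{ssec:plain}
A dithered lattice cannot afford to be coarse in a direction that the source does not use, because the dither then creates a large error there. Without dithering it can. Let $\vx$ be centered, with covariance $\mv{\Sigma}$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_L$. Set $T_k=\sum_{i>k}\lambda_i$ and
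\begin{equation}\label{eq:Psi}
\Psi(R)=\min_{1\le k\le L}\left\{T_k+\Phi\big(2^{-RL/k}\big)\right\}.
\end{equation}
The $k$th term describes a code that spends all $LR$ bits on the first $k$ principal components, using one common step size.

\begin{theorem}[Distortion--rate function]\label{thm:plain}
For every dimension, every $R\ge0$ and every centered Gaussian source,
\[
c\,\Psi(R)\le D_{\rm Q}(R)\le C\,\Psi(R).
\]
For every centered log-concave source,
\[
c\,\Psi(CR)\le D_{\rm Q}(R)\le C\,\Psi(R).
\]
The upper bounds are attained by a truncated cubic lattice in a principal subspace.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:plain}.
\end{IEEEproof}

Up to these constants, the $L^2$ entries of a generator matrix accomplish no more than choosing a subspace and a step size. In particular they cannot emulate reverse water-filling, which assigns a separate dynamic range to each component. A lattice that resolves a weak component must continue to resolve it out to the boundary of the ball, and it pays for all those codewords.

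The difficulty in the converse is that the lattice need not have a sublattice near the principal subspace. Its useful points may span all $L$ dimensions. We count them by following a random walk whose steps are differences of quantized source samples.

\subsection{Task-Based Losses}\label{ssec:task}
The second loss in~\cite{olala} scores the quantization error by its effect on the learning task, while rounding remains Euclidean. We model the task by a norm $\|\cdot\|_{\cK}$ with unit ball $\cK$, and consider SDQ without overloading. For $1\le q\le\infty$, define the normalized error
\begin{equation}\label{eq:Pi}
\Pi_q(\cK)=\inf_{\cL}\left(\frac{\Vol(\cK)}{\Vol(\cP_0)}\right)^{1/L}\big(\E\|\vd\|_{\cK}^q\big)^{1/q},
\end{equation}
where $q=\infty$ refers to the largest error.

Among cells of a given volume, a dilate of $\cK$ is best, so $\Pi_q(\cK)\ge L/(L+1)$. If the encoder rounded in the norm $\|\cdot\|_{\cK}$, a theorem of Rogers~\cite{rogers} would give a value of at most $3$. A fixed lattice can be arbitrarily bad, as thin ellipsoids show. The next theorem says how much of this gap learning can close.

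\begin{theorem}[Worst-case task loss]\label{thm:task}
Let $L\ge3$, $1\le q\le\infty$ and $q_\star=\min\{L,q+\log L\}$. Then
\[
c\sqrt{\frac{q_\star}{\log\log L}}\le\sup_{\cK}\Pi_q(\cK)\le C\sqrt{q_\star}.
\]
The upper bound is attained by a rectangular lattice aligned with the principal axes of $\cK$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:task}.
\end{IEEEproof}

Here adaptation has real value: it reduces an unbounded loss in root mean square error to $O(\sqrt{\log L})$. However, no training procedure can reduce it to a constant for all tasks. For the largest error, the unavoidable loss is nearly $\sqrt L$.

\subsection{Discussion}\label{ssec:discussion}
The results indicate what a client should adapt. With SDQ and the MSE, two scalars suffice, namely the scale and the radius. To exploit low-rank updates, the client should project before it dithers. For task losses, a rotation followed by unequal step sizes is nearly optimal in the worst case.

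The results also have limits. Theorem~\ref{thm:fixed} leaves room for gains at $L=2$ and the low rates used in the experiments of~\cite{olala}, and it concerns MSE rather than test accuracy. It is nonetheless in line with Table~III there, where the fixed hexagonal lattice has a higher signal-to-noise ratio than OLALa at three of the four rates. In Theorem~\ref{thm:plain} we do not determine the constants, and we do not know whether the change of rate is needed for log-concave sources. The factor $\sqrt{\log\log L}$ in Theorem~\ref{thm:task} remains open.

\section{Examples}\label{sec:examples}
We evaluate the bounds for two Gaussian models of an update. For a fixed nonzero Gaussian source, $\Phi(a)$ has order $a^2\log(1/a)$ as $a\to0$.

{\bf Low-rank updates}: Let $\mv{\Sigma}$ have rank $k$ and let $R\to\infty$. Then
\[
D_{\rm SDQ}(R)=2^{-2R+o(R)},\qquad D_{\rm Q}(R)=2^{-2RL/k+o(R)} .
\]
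A dithered learned lattice gains $6$ dB per bit, as does a fixed one. Without dithering, the gain is $6L/k$ dB per bit.

{\bf Power-law spectrum}: Let $\lambda_i=i^{-\beta}$ with $\beta>1$, and let the total budget $b=LR$ satisfy $2\le b\le L$. Up to constants depending on $\beta$,
\[
D_{\rm SDQ}\asymp1,\qquad D_{\rm Q}\asymp\left(\frac{\log b}{b}\right)^{\beta-1},
\]
where the minimum in~\eqref{eq:Psi} is at $k\asymp b/\log b$. Shannon's distortion--rate function has order $b^{1-\beta}$. Even the best generator matrix therefore misses it by an unbounded factor.

\section{Conclusions}\label{sec:conclusions}
We bounded the performance of every truncated lattice code, however its generator matrix is obtained. Under dithering, a fixed lattice with an adapted scale and radius is asymptotically optimal in MSE for all sources, including in the overloaded regime. Without dithering, learning amounts to principal component selection, up to constants, for Gaussian and log-concave sources. For general task norms, learning removes all but a factor of roughly $\sqrt{\log L}$, and this remainder is a cost of Euclidean rounding.

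\appendices

\section{Proof of Theorem~\ref{thm:overload}}\label{app:overload}
For the first inequality, let $\bar\vx$ be the projection of $\vx$ onto the ball of radius $\gamma$. Write $Q_{\cL}(\bar\vx+\vd)=\bar\vx+\vd+\ve$, where $\ve$ is uniform on $\cP_0$. This lattice point has norm at most $\gamma+2\rho$. Its mean squared distance from $\vx+\vd$ is $\|\vx-\bar\vx\|^2+\sigma^2$, as required.

For the second inequality we first show that
\begin{equation}\label{eq:concave}
\E\dist^2(\vy+t\vd,\cL)\ge t^2\sigma^2,\qquad \vy\in\R^L,\ 0\le t\le1 .
\end{equation}
Indeed, the difference of the two sides equals
\[
\E\min_{\vz\in\cL}\left\{\|\vy-\vz\|^2+2t\langle\vd,\vy-\vz\rangle\right\}.
\]
This function of $t$ is concave, nonnegative at $t=0$, and zero at $t=1$.

If $\|\vx\|\le\gamma$, the claim follows from $\cL_\gamma\subset\cL$. If $\gamma=0$, it holds with equality. Otherwise let $t=\gamma/\|\vx\|\in(0,1)$, and use the identity
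\[
t\|\vy-\vz\|^2=\|t\vy-\vz\|^2+t(1-t)\|\vy\|^2-(1-t)\|\vz\|^2
\]
with $\vy=\vx+\vd$ and $\vz$ its nearest codeword. By~\eqref{eq:concave} and $\|\vz\|\le t\|\vx\|$,
\begin{align*}
tD_{\cL,\gamma}(\vx)&\ge t^2\sigma^2+t(1-t)(\|\vx\|^2+\sigma^2)-(1-t)t^2\|\vx\|^2\\
&=t\left(\sigma^2+(1-t)^2\|\vx\|^2\right).
\end{align*}
Since $(1-t)\|\vx\|=\|\vx\|-\gamma$, the proof is complete.

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Stars denote the parameters of $\cL^\star$. By the definition of $g_L$, we have $r\le r^\star=\sigma/\sqrt{g_L}$. Also $\sqrt{g_L}<1.2$.

\emph{Part (a).} Take $\gamma^\star=\gamma+2\rho^\star$. Theorem~\ref{thm:overload} gives the comparison of the distortions. By~\eqref{eq:cover} and~\eqref{eq:count},
\[
2^{R^\star}\le\frac{\gamma+3\rho^\star}{r^\star}\le\frac{r2^R+\rho+3\rho^\star}{r^\star}\le2^R+8\sqrt{g_L}.
\]

\emph{Part (b).} All $o(1)$ terms here depend only on $L$. We first show that
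\begin{equation}\label{eq:gamma}
\gamma^2\le(1+o(1))\,\sigma^2(4^R+4).
\end{equation}
We may assume that $\gamma^2=(1+1/L)(t^2+4\sigma^2)$ for some $t>0$. Let $\vu$ be uniform on the ball of radius $t$, and put $\vz=Q_{\cL}(\vu+\vd)=\vu+\vd+\ve$. Each of $\vd$ and $\ve$ is independent of $\vu$, so $\E\|\vz\|^2\le t^2+4\sigma^2$. By Markov's inequality, $\vz\in\cL_\gamma$ with probability at least $1/(L+1)$. Each value of $\vz$ has probability at most $(r/t)^L$. Hence $t\le(L+1)^{1/L}r2^R$, which gives~\eqref{eq:gamma}.

Now let $\vd$ be the dither of $\cL^\star$. We have $\Pr(\|\vd\|\le sr^\star)\le s^L$ for all $s>0$, and $\E\|\vd\|^2=(1+o(1))(r^\star)^2$. It follows that $\|\vd\|^2/\sigma^2\to1$ in probability. With $\bar\vx$ as in Appendix~\ref{app:overload}, the point $\vz=Q_{\cL^\star}(\bar\vx+\vd)=\bar\vx+\vd+\ve$ satisfies
\[
\|\vz\|^2\le\gamma^2+2\langle\bar\vx,\vd+\ve\rangle+2\|\vd\|^2+2\|\ve\|^2 .
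\]
Since the dither is white, the inner product has root mean square at most $2\gamma\sigma/\sqrt L$. Thus, for some $\eta=o(1)$ and $(\gamma^\star)^2=(1+\eta)(\gamma^2+4\sigma^2)$, the point $\vz$ is a codeword with probability at least $1-\eta$.

Put $u=(\|\vx\|-\gamma)_+$. Some codeword is always within $u+3\rho^\star$ of $\vx+\vd$: project $\vx$ onto the ball of radius $(\gamma-\rho^\star)_+$ and round. Therefore
\[
D_{\cL^\star,\gamma^\star}(\vx)\le\sigma^2+u^2+\eta(u+6\sigma)^2\le(1+37\eta)D_{\cL,\gamma}(\vx).
\]
Finally, the union of the cells of the codewords has mean squared norm at most $(\gamma^\star)^2+\sigma^2$. Comparing it with a ball of the same volume gives
\[
\tfrac{L}{L+2}\,4^{R^\star}(r^\star)^2\le(\gamma^\star)^2+\sigma^2 .
\]
Together with~\eqref{eq:gamma}, this proves (b).

\emph{Part (c).} For any code of rate at most $R$, \eqref{eq:cover} and~\eqref{eq:count} give $\gamma\le r2^R+2\sigma\le\sigma(2^R+3)/\sqrt{g_L}$. The lower bound now follows from Theorem~\ref{thm:overload}. For the upper bound, given $\gamma>0$, scale the reference lattice so that $r=\gamma/(2^R-8)$, and truncate it at $\gamma+2\rho$. Its rate is at most $R$, because $3\rho/r\le6\sqrt{g_L}<8$. Apply Theorem~\ref{thm:overload} and take the infimum over $\gamma$.

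\section{Proof of Theorem~\ref{thm:plain}}\label{app:plain}
The converse rests on the following lemma, which is proved in Appendix~\ref{app:growth}. It is a counting counterpart of entropy growth for sums of discrete random variables (compare~\cite{tao}), with no dependence on the ambient dimension.

\begin{lemma}[Growth of lattice balls]\label{lem:growth}
Let $(\vy,\vv)\in\R^L\times\cL$ have the same law as $(-\vy,-\vv)$. Suppose that, for some $\tau,\delta,W>0$,
\[
\E\|\vy\|^4\le W^2,\qquad \E\|\vy-\vv\|^2\le\delta\le W,
\]
and that $\E e^{\langle\va,\vy\rangle}\le e^{\tau\|\va\|^2/2}$ for all $\va$. Let $\psi>0$ satisfy $\E\psi(\vy,\vz)\le1$ for every fixed $\vz\in\cL$, and $\log\psi(\vy,\vv)\ge h-\nu\|\vy-\vv\|^2$ with $\nu\ge0$. Put $\kappa=(\E\|\vy\|^2-2\delta)/\tau$. Then, for every integer $m\ge1$ and $\gamma^2\ge8mW$,
\[
\log|\cL_\gamma|\ge h-2\nu\delta-\log2+\left(\frac\kappa2\log m-\frac{8W}{\tau}\right)_+ .
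\]
The choice $\psi=1$, $h=\nu=0$ is always allowed.
\end{lemma}

\subsection{Upper Bound}
Fix $k$ and $\gamma$, and put $n=2^{RL/k}$. If $n\le12$ or $\gamma=0$, use the code $\{\mv{0}\}$, whose distortion is at most $2\gamma^2+2\E(\|\vx\|-\gamma)_+^2$.

Otherwise take a cubic lattice in the top $k$-dimensional eigenspace, with covering radius $\rho=6\gamma/n$ in that space, and truncate it at $\gamma+\rho$. For a cubic lattice $r\ge\rho/3$, so by~\eqref{eq:count} there are at most $(n/2+6)^k\le2^{RL}$ codewords. Complete the lattice to full rank with orthogonal vectors longer than $\gamma+\rho$, which adds no codewords. Project $\vx$ onto the eigenspace, then onto the ball of radius $\gamma$, and round. The distortion is at most
\[
T_k+2\E(\|\vx\|-\gamma)_+^2+72\gamma^2/n^2 .
\]
Optimizing over $k$ and $\gamma$ gives $D_{\rm Q}(R)\le C\Psi(R)$.

\subsection{Converse for Gaussian Sources}
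Assume $\mv{\Sigma}\ne\mv{0}$, and consider a code of rate at most $R$ and distortion $D>0$. Then
\begin{equation}\label{eq:basic}
\E(\|\vx\|-\gamma)_+^2\le D,\qquad\E\dist^2(\vx,\cL)\le D .
\end{equation}
For any exchangeable pair $(\vx,\vx')$ of copies of the source, the pair
\begin{equation}\label{eq:pair}
\vy=\vx-\vx',\qquad\vv=Q_{\cL}(\vx)-Q_{\cL}(\vx')
\end{equation}
is symmetric and has $\E\|\vy-\vv\|^2\le\delta:=4D$.

Let $k\ge0$ be the least index with $T_k\le4\delta$. If $k=0$, then $\Psi(R)\le2T_0\le32D$ and we are done. Otherwise $T_{k-1}>4\delta$ and $\lambda_k>0$. We shall prove that
\begin{equation}\label{eq:key}
|\cL_t|\ge\left(\frac{t^2}{C\delta}\right)^{k/2}\qquad\text{for all }t\ge0 .
\end{equation}
At $t=\gamma$ this gives $\gamma^24^{-RL/k}\le CD$. With~\eqref{eq:basic} and $T_k\le16D$, it follows that $\Psi(R)\le CD$.

For $0<\tau\le\lambda_k$, let $\mv{S}$ have the eigenvectors of $\mv{\Sigma}$ and the eigenvalues $\min(\lambda_i,\tau)$, and let $w$ be its trace. Take independent $\vy\sim\mathcal N(\mv{0},\mv{S})$ and $\vu\sim\mathcal N(\mv{0},\mv{\Sigma}-\mv{S}/4)$, and use $\vx=\vu+\vy/2$, $\vx'=\vu-\vy/2$ in~\eqref{eq:pair}. Since $\E\|\vy\|^4\le3w^2$, Lemma~\ref{lem:growth} applies with $W=2(w+\delta)$.

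Let $\mv{P}$ be the projection onto the top $k$ eigenvectors, where $\mv{S}$ equals $\tau\mv{I}$. Let $\psi(\vy,\vz)$ be the ratio of the $k$-dimensional densities of $\mathcal N(\mv{P}\vz,(\delta/k)\mv{I})$ and $\mathcal N(\mv{0},\tau\mv{I})$, evaluated at $\mv{P}\vy$. It is admissible with
\[
h=\tfrac k2\log(k\tau/\delta),\qquad\nu=k/(2\delta).
\]
If $k\tau<\delta$, use $\psi=1$ instead. Since $w+\delta\le k\tau+5\delta$, in both cases
\begin{equation}\label{eq:base}
h-2\nu\delta-\log2\ge\frac k2\log\frac{w+\delta}{C\delta}.
\end{equation}
We now prove~\eqref{eq:key} in three ranges of $t$.

\emph{Small radii.} For $t^2\le16\delta$ the claim follows from $|\cL_t|\ge1$. Taking $m=1$ in the lemma gives it at $t^2=16(w+\delta)$. As $\tau$ increases from $0$ to $\lambda_k$, this covers all radii up to the one for $\tau=\lambda_k$. We fix $\tau=\lambda_k$ from now on.

\emph{Intermediate radii.} We have $w=(k-1)\tau+T_{k-1}$ with $T_{k-1}>4\delta$. Hence $\kappa\ge k-1$ and $W/\tau\le5\kappa$. The last term of the lemma is therefore at least $\frac{k-1}2\log(m/C)$. With~\eqref{eq:base}, at $t^2=16m(w+\delta)$ we obtain
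\[
\log|\cL_t|\ge\frac k2\log\frac{t^2}{C\delta}-\frac12\log m .
\]
For $m\le k$, the final term is absorbed by increasing $C$. By monotonicity, \eqref{eq:key} holds for all $t\le t_1:=4\sqrt{k(w+\delta)}$.

\emph{Large radii.} Let $\mathcal V$ be the span of the lattice vectors of norm at most $t_0=\sqrt{24(w+\delta)}$. We claim that $\dim\mathcal V\ge k$. If not, the component $\vy_\perp$ of $\vy$ orthogonal to $\mathcal V$ has $\E\|\vy_\perp\|^2\ge T_{k-1}>4\delta$. Since $\E\|\vv\|^2\le2(w+\delta)$, we have $\Pr(\vv\notin\mathcal V)\le1/12$. The Cauchy--Schwarz inequality and the Gaussian fourth-moment bound give
\[
\delta\ge\E\big[\|\vy_\perp\|^2\mathbf 1_{\vv\in\mathcal V}\big]\ge\big(1-\sqrt{3/12}\big)\E\|\vy_\perp\|^2>2\delta,
\]
a contradiction.

Choose $k$ independent lattice vectors of norm at most $t_0$. By successive rounding along their Gram--Schmidt directions, every point of their span is within $\sqrt k\,t_0/2\le t_1$ of $\cL$. For $t\ge4t_1$, take a maximal $5t_1$-separated subset of the ball of radius $t/2$ in this span. It has at least $(t/(10t_1))^k$ points. Move each to a lattice point within distance $t_1$. The translates of $\cL_{t_1}$ by these lattice points are disjoint and lie in $\cL_t$, so
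\[
|\cL_t|\ge\big(t/(10t_1)\big)^k|\cL_{t_1}| .
\]
The range $t_1<t<4t_1$ follows by monotonicity. This proves~\eqref{eq:key}.

\subsection{Converse for Log-Concave Sources}
We use the slicing theorem of Klartag and Lehec~\cite{kl} in its entropy form: a log-concave vector in $\R^j$ with covariance $\mv{M}$ has differential entropy at least $\frac12\log\det(c\mv{M})$. For standard facts on log-concave measures, see~\cite{bgvv}.

Equations~\eqref{eq:basic} and~\eqref{eq:pair} still apply. Let $K$ be a large universal constant. If $T_0\le KD$, the claim is immediate. Otherwise choose $\tau<\lambda_1$ so that the numbers $s_i=\min(\lambda_i,\tau)$ have sum $w=KD$. Let $k\ge1$ count the eigenvalues that are at least $\tau$. Then $k\le w/\tau$ and $T_k\le KD$.

Observe $\vu=\vx+\sqrt\tau\,\mv{g}$, where $\mv{g}$ is an independent standard Gaussian vector. Let $\vx'$ be a conditionally independent copy of $\vx$ given $\vu$. The conditional law is $1/\tau$-strongly log-concave, so $\vy=\vx-\vx'$ satisfies $\E e^{\langle\va,\vy\rangle}\le e^{\tau\|\va\|^2}$. In the eigenbasis of $\mv{\Sigma}$, this bound and $\E x_i^4\le C\lambda_i^2$ give $\E y_i^4\le Cs_i^2$. Hence $\E\|\vy\|^4\le Cw^2$.

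We next show that $\E\|\vy\|^2\ge cw$. Put $b_i=\E\operatorname{Var}(x_i\mid\vu)$ and $s_{L+1}=0$. Consider an index $j\ge w/(2\tau)$ with $s_j>s_{j+1}$. Then $\lambda_i<\tau$ for $i>j$, and the mutual information satisfies
\[
I(\vx;\vu)\le\frac12\sum_i\log\Big(1+\frac{\lambda_i}\tau\Big)\le j+\frac12\sum_{i\le j}\log\frac{2\lambda_i}{s_i}.
\]
By the slicing theorem, the conditional entropy of $(x_1,\dots,x_j)$ given $\vu$ is thus at least $\frac12\sum_{i\le j}\log(cs_i)$. It is also at most $\frac12\sum_{i\le j}\log(2\pi eb_i)$. The arithmetic--geometric mean inequality gives $\sum_{i\le j}b_i/s_i\ge cj$. Summation by parts now yields
\[
\tfrac12\E\|\vy\|^2=\sum_ib_i\ge c\sum_{j\ge w/(2\tau)}j(s_j-s_{j+1})\ge\frac{cw}2 .
\]
The last step holds because the sum over all $j$ equals $w$, and the omitted terms contribute at most $w/2$.

Apply Lemma~\ref{lem:growth} with $\psi=1$, $W=Cw$, and $2\tau$ in place of $\tau$. For $K$ large, $\kappa\ge cw/\tau$. Taking $m=\lfloor\gamma^2/(8W)\rfloor$ gives
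\[
\log|\cL_\gamma|\ge ck\log\frac{\gamma^2}{CD},
\]
an inequality that is trivial when its right side is negative. Hence $\gamma^24^{-CRL/k}\le CD$, and $\Psi(CR)\le CD$ follows as before.

\section{Proof of Theorem~\ref{thm:task}}\label{app:task}
\subsection{Upper Bound}
Suppose that the uniform law on $\cK$ has identity covariance. Then $\|\cdot\|_{\cK}\le\|\cdot\|$ and $\Vol(\cK)^{1/L}\le\sqrt{2\pi e}$~\cite{bgvv}. Moreover, a standard Gaussian vector satisfies
\begin{equation}\label{eq:M}
\E\|\mv{g}\|_{\cK}\le C\sqrt{\log L}.
\end{equation}
This is the mean-norm estimate of Bizeul and Klartag~\cite{bk} combined with Letwin's bound on their third-moment parameter; see~\cite{bizeul,gmp}.

If $\vd$ is uniform on $[-\frac12,\frac12]^L$, then $\|\vd\|_{\cK}\le\sqrt L/2$. The contraction principle and Gaussian concentration also give
\[
(\E\|\vd\|_{\cK}^q)^{1/q}\le(\E\|\mv{g}\|_{\cK}^q)^{1/q}\le C\big(\sqrt{\log L}+\sqrt q\big).
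\]
For a general $\cK$, write its covariance as $\mv{G}\mv{G}^T$, where $\mv{G}$ has orthogonal columns. The Voronoi cell of $\mv{G}\Z^L$ is $\mv{G}[-\frac12,\frac12]^L$. Applying the preceding bounds to $\mv{G}^{-1}\cK$ proves the claim.

\subsection{Lower Bound}
Since $\Pi_q\ge1/2$, we may assume that $L$ is large. We follow Gluskin's method of testing a random polytope against a finite net~\cite{gluskin}. Let $M=\lceil L\log^2L\rceil$, let $\va_1,\dots,\va_M$ be independent uniform unit vectors, and set
\[
\|\vx\|_{\cK}=\max\Big\{\|\vx\|/\sqrt L,\ \max_{j\le M}|\langle\va_j,\vx\rangle|\Big\}.
\]

\emph{Step 1: the volume of $\cK$.} Consider $\mathcal N(\mv{0},s\mv{I})$ with $1/s=8+2\log(M/L)$. Each slab $|\langle\va_j,\vx\rangle|\le1$ has measure at least $1-e^{-4}L/M$. By \v{S}id\'ak's inequality~\cite{sidak}, the intersection has measure at least the product of these, which exceeds $e^{-L/10}$. The set $\|\vx\|>\sqrt L$ has measure at most $e^{-2L}$. Thus $\cK$ has measure at least $e^{-L}$, and bounding the density by its maximum gives
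\begin{equation}\label{eq:volK}
\Vol(\cK)^{1/L}\ge c/\sqrt{\log\log L}.
\end{equation}
It remains to choose the $\va_j$ so that every lattice of determinant one satisfies
\begin{equation}\label{eq:goal}
(\E\|\vd\|_{\cK}^q)^{1/q}\ge c\sqrt{q_\star}.
\end{equation}
If $\rho>2L$, then~\eqref{eq:cover} gives $\E\|\vd\|_{\cK}>\sqrt L$. We may therefore assume $\rho\le2L$.

\emph{Step 2: reduction to finitely many lattices.} Let $T=L^5$, and let $\cF$ be the family of lattices that contain $T\Z^L$ and have determinant at least $1/2$. The index of $T\Z^L$ in such a lattice is at most $2T^L$. By the Hermite normal form, $\Z^L$ has at most $m^L$ sublattices of index $m$. By duality,
\[
|\cF|\le(2T^L)^{L+1}\le\exp(CL^2\log L).
\]

Given $\cL$, round each column of $T\mv{I}$ to $\cL$, and call the resulting matrix $\mv{B}$. Then $\|\mv{B}-T\mv{I}\|\le2L^{3/2}$. Hence $\mv{A}=T\mv{B}^{-1}$ satisfies $\|\mv{A}-\mv{I}\|\le L^{-3}$, and $\cL'=\mv{A}\cL$ belongs to $\cF$.

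If $\vy$ lies in the cell $\cP_0'$ of $\cL'$, then for every $\vz\in\cL$,
\[
2\langle\mv{A}^T\vy,\vz\rangle\le\|\mv{A}\vz\|^2\le\|\mv{A}\|^2\|\vz\|^2 .
\]
So $\mv{H}=\mv{A}^T/\|\mv{A}\|^2$ maps $\cP_0'$ into $\cP_0$. Since $\|\mv{H}-\mv{I}\|\le4L^{-3}$, the image has volume at least $1/2$, and each point moves by at most $CL^{-2}$. As $\|\cdot\|_{\cK}\le\|\cdot\|$, the dither $\vd'$ of $\cL'$ obeys
\[
(\E\|\vd\|_{\cK}^q)^{1/q}\ge\tfrac12(\E\|\vd'\|_{\cK}^q)^{1/q}-CL^{-2}.
\]
It thus suffices to prove~\eqref{eq:goal} for the members of $\cF$.

\emph{Step 3: one random direction.} Let $\vy$ be uniform on a symmetric convex body of volume at least $1/4$. For $1\le p\le L$, put $f_p(\va)=(\E|\langle\va,\vy\rangle|^p)^{1/p}$. The Lutwak--Zhang inequality~\cite{lz} states that, among bodies of a given volume, the centered ball maximizes the volume of $\{f_p\le1\}$. For that ball, $f_p\ge c\sqrt p$ on the unit sphere. In polar coordinates, a uniform unit vector $\va$ therefore satisfies $\E f_p(\va)^{-L}\le(c\sqrt p)^{-L}$. By Markov's inequality, for a universal $c_0>0$,
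\begin{equation}\label{eq:direction}
\Pr\big(f_p(\va)<c_0\sqrt p\big)\le e^{-L}.
\end{equation}

Log-concavity gives $f_{2p}\le Cf_p$. By the Paley--Zygmund inequality, $|\langle\va,\vy\rangle|>f_p(\va)/2$ with probability at least $e^{-C_1p}$. Take $p=\log L/(2C_1)$ and $t=c_0\sqrt p/2$. Then, except with probability $e^{-L}$ over $\va$, the slab $|\langle\va,\cdot\rangle|\le t$ removes at least a fraction $L^{-1/2}$ of the body.

\emph{Step 4: the union bound.} Fix a lattice in $\cF$ with cell $\cA_0$, and let $\cA_j=\cA_{j-1}\cap\{|\langle\va_j,\cdot\rangle|\le t\}$. Call step $j$ \emph{idle} if $\Vol(\cA_{j-1})\ge\frac12\Vol(\cA_0)$ and the step removes less than a fraction $L^{-1/2}$ of $\cA_{j-1}$. Given the earlier directions, this has probability at most $e^{-L}$.

If $\Vol(\cA_M)\ge\frac12\Vol(\cA_0)$, then all but at most $\sqrt L\le M/2$ steps are idle. This has probability at most $2^Me^{-LM/2}$. Outside this event,
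\[
\E\|\vd'\|_{\cK}\ge t/2\ge c\sqrt{\log L}.
\]
Also apply~\eqref{eq:direction} to $\cA_0$ with $p=\min(q,L)$. Except with probability $e^{-LM}$, some $\va_j$ then shows that
\[
(\E\|\vd'\|_{\cK}^q)^{1/q}\ge c_0\sqrt{\min(q,L)} .
\]
Since $LM\ge L^2\log^2L$, a union bound over $\cF$ leaves a choice of directions for which both estimates hold for every member. This proves~\eqref{eq:goal}, and with~\eqref{eq:volK} the theorem.

\section{Deferred Proof of Lemma~\ref{lem:growth}}\label{app:growth}
Let $(\vy_l,\vv_l)$, $1\le l\le m$, be independent copies of $(\vy,\vv)$, and put $\vs_l=\vv_1+\dots+\vv_l$. The vectors $\vv$ and $2\vy-\vv$ are centered, with second moments at most $4W$. In particular, the event $\cG=\{\|\vs_m\|\le\gamma\}$ has probability at least $1/2$. Write $\E_{\cG}$ for expectation conditioned on $\cG$.

Suppose that $\psi_1,\dots,\psi_m>0$ satisfy $\E\psi_l(\vy,\vz)\le1$ for every fixed $\vz\in\cL$. On the event $\vs_m=\vz$ we have $\vs_l=\vz-\sum_{i>l}\vv_i$. Therefore
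\[
\E\Big[\mathbf 1_{\vs_m=\vz}\prod_l\psi_l(\vy_l,\vs_l)\Big]\le\E\prod_l\psi_l\Big(\vy_l,\vz-\sum_{i>l}\vv_i\Big)\le1,
\]
where the last step integrates out the pairs in the order $l=1,2,\dots,m$. Summing over $\vz\in\cL_\gamma$ and applying Jensen's inequality gives
\begin{equation}\label{eq:kraft}
\log|\cL_\gamma|\ge-\log2+\sum_{l=1}^m\E_{\cG}\log\psi_l(\vy_l,\vs_l).
\end{equation}

Take $\psi_1=\psi$, whose term is at least $h-2\nu\delta$. The choice $\psi_l=1$ for $l\ge2$ proves the lemma whenever the positive part in it vanishes. We may thus assume $m\ge2$ and $\kappa>0$. For $l\ge2$, take
\[
\psi_l(\vy,\vz)=\exp\left(\frac{\langle\vy,\vz\rangle}{\tau l}-\frac{\|\vz\|^2}{2\tau l^2}\right),
\]
which is admissible by the sub-Gaussian assumption. Conditioning on $\cG$ leaves the pairs exchangeable, so
\[
\E_{\cG}\log\psi_l(\vy_l,\vs_l)=\frac{A+(l-1)B}{2\tau l},
\]
where
\begin{align*}
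A&=\E_{\cG}\langle2\vy_1-\vv_1,\vv_1\rangle=\E_{\cG}\big[\|\vy_1\|^2-\|\vy_1-\vv_1\|^2\big],\\
B&=\E_{\cG}\langle2\vy_1-\vv_1,\vv_2\rangle .
\end{align*}

The average $\frac1m\sum_l\|\vy_l\|^2$ has variance at most $W^2/m$. Conditioning on $\cG$ changes its mean by at most $W\sqrt{2/m}$. Hence
\[
A\ge\tau\kappa-W\sqrt{2/m},\qquad|A|\le4W .
\]
Next,
\[
mA+m(m-1)B=\E_{\cG}\Big\langle\sum_l(2\vy_l-\vv_l),\vs_m\Big\rangle .
\]
By the Cauchy--Schwarz inequality, the right side is at most $8mW$ in absolute value. Thus $(m-1)|B|\le12W$.

Finally, $\log m-1\le\sum_{l=2}^m1/l\le\sqrt m$ and $\tau\kappa\le W$. The terms $l\ge2$ in~\eqref{eq:kraft} therefore sum to at least
\[
\frac\kappa2\log m-\frac{(1+\sqrt2+12)W}{2\tau}\ge\frac\kappa2\log m-\frac{8W}\tau ,
\]
which proves the lemma.

\end{document}
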